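\documentclass[twocolumn,journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,algorithm,algpseudocode}
\allowdisplaybreaks
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}

\title{The Memory Needed to Save Transmissions in Lossless Quickest Change Detection in a Decomposable Graphical Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ordered transmissions allow the cliques of a decomposable graphical model (DGM) to reproduce the centralized CUSUM alarm, with a guaranteed saving of about half of the transmissions when the change is large. Those cliques remember nothing between time slots. We ask how small the pre-change transmission rate $R$ of any lossless protocol can be when each clique has memory $d$, allowing arbitrary messages, timing and feedback. We treat positive analytic densities, with $d$ real registers updated by piecewise analytic rules, and positive distributions on finite alphabets, with $d$ bits. Unless one clique observes the entire likelihood ratio, we prove $R\ge e^{-C(d+1)}$. A rate $R\le Ce^{-cd}$ is attained once the CUSUM threshold exceeds a constant multiple of $d$. For such thresholds and at least two cliques, we find the exact exponent in two Gaussian problems. For a mean shift whose likelihood ratio involves every sensor, the best $\log(1/R)$ is asymptotic to $(d+1)\theta$, where $\theta$ is an explicit clique-wise analogue of the Chernoff information. With large unequal memories, $d$ is replaced by the least total memory of the cliques containing any one sensor, which we attain by coding across time. For a change from the identity covariance to a covariance $\Sigma$ whose eigenvalues all grow, the exponent is asymptotic to $(d+1)\log\det\Sigma/(2\alpha)$, where $\alpha$ is the independence number of the graph.
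\end{abstract}

\section{Introduction}
A sensor network that watches for a rare event spends most of its life waiting, so its energy budget is governed by how often it transmits before the event. The standard model for this task is quickest change detection (QCD). If a fusion center (FC) receives all the data, the CUSUM procedure \cite{page} is exactly optimal in Lorden's minimax sense \cite{lorden,moustakides}. It also needs to remember only one number.

Many schemes reduce communication by accepting some extra delay. Local CUSUM rules \cite{mei,banerjee} are first-order optimal, adaptive censoring \cite{ren} meets a prescribed transmission rate, and the event-triggered rule of \cite{fellouris} has bounded loss. Ordered transmissions \cite{blum} instead save messages with no loss at all. The work closest to ours is that of Chen, Blum and Sadler \cite{chen}, who apply ordering to QCD with dependent sensors following a decomposable graphical model (DGM) with $K$ cliques. Their ordered-CUSUM stops exactly when the centralized CUSUM stops. Their lower bound on the saving per slot tends to $\lceil K/2\rceil-1$ as the change grows, and at least one clique transmits in every slot.

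In this paper we ask how far lossless savings can go. The cliques of \cite{chen} discard their data after each slot. A clique with memory can stay silent and report later, but it does not know when the global CUSUM statistic last left zero. It must therefore retain a separate number for each slot in which this may have happened. We show that this requirement limits the savings of every lossless protocol. Limited memory has been studied for centralized testing \cite{hellman} and for window-limited QCD \cite{lai}. To our knowledge, no bound relating memory to the transmission rate of lossless decentralized QCD has been published.

\subsection{Our Contributions}
Let $R^*$ be the least pre-change transmission rate of a lossless protocol with memory $d$ per clique, under Assumptions \ref{as:model}--\ref{as:memory}. Each two-sided statement below requires the CUSUM threshold to exceed an explicit multiple of the memory.

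If no single clique determines the likelihood ratio, then $\log(1/R^*)$ is of order $d$ as $d$ grows (Theorem \ref{th:general}). For $K\ge2$ we find the leading constant in both Gaussian examples of \cite{chen}. For a mean shift whose likelihood ratio involves every sensor, the result holds when either the memory or the change grows (Theorem \ref{th:mean}). For a covariance change it holds when the change grows, uniformly in $d$ (Theorem \ref{th:cov}). The case $d=0$ gives, for every positive threshold, the best exponent in the memoryless class to which ordered-CUSUM belongs. For the mean shift we also find the exponent for large unequal memories, and the best allocation of a total budget (Theorem \ref{th:coded}).

Several tools are borrowed. Certifying a global condition by silent local tests is the principle of distributed threshold monitoring \cite{sharfman,keren}. Counting real numbers through the rank of a Jacobian follows \cite{abelson,luo}, and our finite alphabet argument is a form of the lower bound for the index function \cite{kremer}. The norm in Example \ref{ex:mean} is a latent group lasso norm \cite{obozinski}. The linear code in Section \ref{sec:coded} is of the kind used in gradient coding \cite{ye,jahani}.

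\subsection{Problem Formulation}
In slot $n\ge1$, $M$ sensors observe $X_n=(X_{n,1},\dots,X_{n,M})$. These vectors are independent, with density $f_0$ for $n<\tau$ and density $f_1\ne f_0$ for $n\ge\tau$. We write $\Pp_\tau$ and $\E_\tau$ for probability and expectation, with $\tau=\infty$ if there is no change. Put $L=\log(f_1/f_0)$ and $L_n=L(X_n)$. For $b>0$, the CUSUM statistic and alarm time are given by $W_0=0$ and
\[
W_n=(W_{n-1}+L_n)^+,\qquad T_b=\inf\{n:W_n\ge b\}.
\]
Let $\mathcal F_n$ contain the observations and any randomization up to slot $n$. The worst case average detection delay of a stopping time $T\ge1$ is
\[
\mathrm{WADD}(T)=\sup_{\tau\ge1}\operatorname{ess\,sup}\E_\tau[(T-\tau)^+\mid\mathcal F_{\tau-1}].
\]
We set $\gamma=\E_\infty T_b$ and recall that $\mathrm{WADD}(T_b)=\E_1T_b-1$.

A protocol is \emph{lossless} if its alarm time is $T_b$ almost surely. If the cliques make $N$ transmissions up to and including the slot of the alarm, its \emph{transmission rate} is
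\[
R=\E_\infty N/\E_\infty T_b .
\]
The letters $c,C$ denote positive constants that may change from line to line. They never depend on $b$ or on the memory sizes.

\subsection{Paper Organization}
Section \ref{sec:dgm} collects the facts about DGMs that we need. Section \ref{sec:protocols} defines the class of protocols. Section \ref{sec:main} contains the algorithm, the lower bound and the exact exponents. Section \ref{sec:num} evaluates them on specific graphs, and Section \ref{sec:conc} concludes.

\section{Decomposable Graphical Models}\label{sec:dgm}
Let $\mathcal G$ be a decomposable (chordal) graph on the sensors. List its maximal cliques in a perfect sequence $\cC_1,\dots,\cC_K$, with separators $\cS_k=\cC_k\cap(\cC_1\cup\dots\cup\cC_{k-1})$ and $\cS_1=\emptyset$. A positive density that is Markov with respect to $\mathcal G$ factors into its marginals as \cite{lauritzen}
\begin{equation}\label{eq:factor}
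f(x)=\prod_{k=1}^K\frac{f(x_{\cC_k})}{f(x_{\cS_k})}.
\end{equation}

\begin{assumption}\label{as:model}
Both $f_0$ and $f_1$ satisfy (\ref{eq:factor}), and one of the following holds.
\begin{itemize}
\item[(a)] The observations lie in $\mathbb R^M$, and the marginals in (\ref{eq:factor}) are positive and real analytic.
\item[(b)] Each sensor has a finite alphabet, and $f_0,f_1$ are positive on the product alphabet.
\end{itemize}
\end{assumption}

Case (a) includes all nondegenerate Gaussian DGMs. In both cases $L$ is a sum of functions of single cliques, it takes both signs, and
\[
\rho=\E_\infty e^{L_1/2}<1 .
\]
In case (a), $L$ is analytic and not constant. Hence $L_1$ has a density, and its support is an interval with $0$ in its interior.

We use two graph facts. First, some node belongs to exactly one clique, namely any node of $\cC_K\setminus\cS_K$. Second, let $\alpha$ be the largest size of a set of pairwise non-adjacent nodes. Then the nodes of a chordal graph can be covered by $\alpha$ cliques \cite{gavril}.

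\section{Distributed Computation of the CUSUM Alarm with Limited Memory}\label{sec:protocols}
As in \cite{chen}, gathering the current observations inside a clique is free, and we count the transmissions that leave a clique.

\begin{assumption}\label{as:access}
The \emph{public record} consists of the slot index, all clique transmissions with their exact times, all FC broadcasts, and random coins drawn in each slot independently of the data. In slot $n$, clique $k$ decides whether, when and what to transmit by measurable rules that use only $X_{n,\cC_k}$, its memory and the current public record. The FC uses only the public record, and its broadcasts are free.
\end{assumption}

\begin{assumption}\label{as:memory}
In case (b), clique $k$ keeps $d_k$ bits between slots. In case (a), it keeps $d_k$ real registers and one integer of unrestricted size, subject to the following condition. Fix the past and the coins, and run the update rules for any number of slots with a record that shows no new transmission. Then the resulting memory is a real analytic function of the clique's new observations on an open set of full Lebesgue measure.
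\end{assumption}

Some condition of this kind is necessary, since interleaving digits packs many real numbers into one. Ours admits any program that uses finitely many arithmetic operations, analytic functions, comparisons and roundings per slot. The reason is that an analytic function on a connected open set vanishes either identically or only on a null set.

Let $R^*$ be the infimum of $R$ over lossless protocols satisfying these assumptions, and define
\[
\ell_v=\sum_{k:\,v\in\cC_k}d_k,\qquad \ell=\min_v\ell_v .
\]
If all $d_k=d$, then $\ell=d$ by the first graph fact. Ordered-CUSUM has $d=0$ and $R\ge1$. Our lower bounds allow messages of any length, while our algorithms send one real number per transmission.

The next theorem shows that in case (a) our lower bounds apply to every protocol with optimal detection performance. Its proof is the equality case of the argument of Moustakides \cite{moustakides}.

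\begin{theorem}\label{th:unique}
Under Assumption \ref{as:model}(a), if $\E_\infty T\ge\gamma$ and $\mathrm{WADD}(T)\le\mathrm{WADD}(T_b)$, then $T=T_b$ almost surely.
\end{theorem}
\begin{IEEEproof}
Put $J=\E_1T_b$, $Y_0=0$, $V_n=\max(1,Y_n)$, $Y_{n+1}=V_ne^{L_{n+1}}$ and $U_n=(1-Y_n)^+$. Then $V_n=e^{W_n}=\sum_{j=0}^nU_je^{L_{j+1}+\dots+L_n}$. If $\mathrm{WADD}(\sigma)\le J-1$, a change of measure gives
\begin{align}
\E_\infty\sum_{n=0}^{\sigma-1}V_n
&=\sum_{j\ge0}\E_\infty\big[U_j\,\E_{j+1}[(\sigma-j)^+\mid\mathcal F_j]\big]\notag\\
&\le J\,\E_\infty\sum_{j=0}^{\sigma-1}U_j .\label{eq:mous}
\end{align}
Equality holds for $\sigma=T_b$, because $U_j>0$ implies $W_j=0$.

Let $r(y)=\lambda+J(1-y)^+-\max(1,y)$, which is strictly decreasing. Start the chain at $Y_0=y$, let $T'$ be the first $n\ge1$ with $Y_n\ge e^b$, and put $H(y)=\E_\infty\sum_{n<T'}r(Y_n)$. Choose $\lambda$ so that $H(e^b)=0$. The function $G=H\mathbf 1_{[0,e^b)}$ is bounded, and
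\begin{equation}\label{eq:H}
H(y)=r(y)+\E_\infty G\big(\max(1,y)e^{L_1}\big).
\end{equation}
Since $L_1$ has a density, $H$ and $G$ are continuous. Hence the infimum of $G(y)-G(y')$ over $y\le y'$ is attained with $y'\le e^b$. If it were negative, then $y<y'$ and (\ref{eq:H}) would make it strictly larger than itself. So $G$ is nonincreasing, $H$ is strictly decreasing, and $G=H^+$. Equality in (\ref{eq:mous}) gives $H(0)=\lambda\gamma$, so $\lambda>0$.

Take $\sigma=\min(T,m)$. By (\ref{eq:mous}), and then by telescoping (\ref{eq:H}),
\begin{align*}
\lambda\E_\infty\sigma&\le\E_\infty\sum_{n<\sigma}r(Y_n)\\
&=\lambda\gamma-\E_\infty H^+(Y_\sigma)-\E_\infty\sum_{1\le n<\sigma}H^-(Y_n).
\end{align*}
Let $m\to\infty$. Since $\E_\infty T\ge\gamma$, both subtracted terms tend to zero. Thus, almost surely, $Y_n\le e^b$ for $n<T$ and $Y_T\ge e^b$. As $Y_n\ne e^b$ almost surely, $T=T_b$.
\end{IEEEproof}

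\section{Energy-Efficient QCD with Limited Memory}\label{sec:main}

\subsection{Buffered Transmissions for QCD}
Write $L(x)=\sum_kg_k(x_{\cC_k})$. For $\theta>0$ we call this a \emph{$(\theta,\beta)$-split} if there are a set $\cK$ of cliques and numbers $s_k>0$, $k\in\cK$, such that $g_k\le0$ for $k\notin\cK$ and
\begin{equation}\label{eq:split}
\E_\infty e^{s_kg_k}\le e^{-\theta}\ \ (k\in\cK),\qquad \theta\sum_{k\in\cK}\frac1{s_k}\le\beta .
\end{equation}
We do not require the $g_k$ to have the form used in \cite{chen}.

Algorithm \ref{alg} has a depth $w\ge0$ and alternates between quiet and active periods. In slot $n$ of a quiet period, clique $k\in\cK$ \emph{objects} if
\begin{equation}\label{eq:object}
s_k\sum_{t=n-i+1}^{n}g_k(X_{t,\cC_k})>(w+1-i)\theta
\end{equation}
for some window of length $1\le i\le w+1$ inside that period. This needs $w$ registers per clique.

\begin{algorithm}
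\caption{buffered-CUSUM.}\label{alg}
\begin{algorithmic}[1]
\Require a $(\theta,\beta)$-split, a depth $w$ and a threshold $b>w\beta$.
\State Start a quiet period with empty buffers. Each clique keeps its last $w$ values of $g_k$ and stays silent until some clique objects.
\State After an objection in slot $n$, the FC collects the stored and current values. It sets $W_n$ to the largest sum of $L_t$ over a suffix of the quiet period of length at most $w+1$, the empty suffix included.
\While{$0<W_n<b$}
\State Go to the next slot. All cliques send $g_k$, and the FC updates $W_n$.
\EndWhile
\State If $W_n\ge b$, raise the alarm. Otherwise go to line 1.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:upper}
Given a $(\theta,\beta)$-split and $b>w\beta$, buffered-CUSUM is lossless and
\begin{equation}\label{eq:upper}
R\le K^2\Big(2(w+1)+\frac1{1-e^{-\theta}}\Big)e^{-(w+1)\theta}.
\end{equation}
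\end{theorem}
\begin{IEEEproof}
A quiet period starts from $W=0$. Suppose nobody has objected in it before slot $n$. By (\ref{eq:object}), $L_t$ has a nonpositive sum over every $w+1$ consecutive slots of the period that end before $n$. A suffix ending at $n$ and longer than $w+1$ can therefore lose its first $w+1$ slots without decreasing its sum. So the formula in line 2 gives the true $W_n$. If nobody objects in slot $n$ either, (\ref{eq:split}) and (\ref{eq:object}) give $W_n\le w\beta<b$. Hence the algorithm is lossless.

The objections in slot $n$, the collection and the next $w$ active slots cost at most $2K(w+1)$ transmissions. Charge these to the first slot $j$ of an offending window. Different periods charge different slots. The products of the factors $e^{s_kg_k+\theta}$ from slot $j$ onward form a nonnegative supermartingale. By Ville's maximal inequality, some window starting at $j$ satisfies (\ref{eq:object}) for some clique with probability at most $Ke^{-(w+1)\theta}$.

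Any later active slot $n'$ follows at least $w+1$ consecutive slots with $W>0$. Charge its $K$ transmissions to the slot $j$ in which $W$ last became positive. Then $L_j+\dots+L_{n'-1}$ is a positive sum of $i=n'-j\ge w+1$ terms. Such a sum is positive only if the sum of some $g_k$ is, which has probability at most $Ke^{-i\theta}$.

Only slots $j\le T_b$ are charged. Both charges to $j$ are bounded by functions of $X_j,X_{j+1},\dots$, which are independent of $\{T_b\ge j\}$. Summing over $i$ and $j$ gives (\ref{eq:upper}).
\end{IEEEproof}

\subsection{Lower Bound on the Transmission Rate}
For almost every value of its coins, a lossless protocol is a lossless deterministic protocol. In the lower bounds we therefore fix the coins.

Call $n\ge0$ a \emph{renewal} if $n<T_b$ and $W_n=0$. The time from a renewal to the next renewal or the alarm exceeds $i$ with probability at most $\rho^i$. By Wald's identity, the expected number of renewals is at least $(1-\rho)\gamma$. Suppose that, after almost every past ending in a renewal, the next $m$ slots contain a transmission with probability at least $\pi$. Each transmission is counted by at most $m$ renewals, so
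\begin{equation}\label{eq:renewal}
R\ge(1-\rho)\pi/m .
\end{equation}

For a block $x=(x_1,\dots,x_m)$ that follows a renewal, put $S_i=\sum_{t\le i}L(x_t)$. The CUSUM statistic at the end of the block is
\[
W(x)=S_m-\min_{0\le i\le m}S_i .
\]
We say that $x$ has \emph{restart point} $j\in\{0,\dots,m-1\}$ if this minimum is attained only at $j$. The next theorem uses one sensor to move the restart point without the knowledge of the cliques that observe another sensor.

\begin{theorem}\label{th:rank}
Let Assumptions \ref{as:model}(a), \ref{as:access} and \ref{as:memory} hold. Let $u,v$ be distinct non-adjacent nodes such that $L$ depends on $v$. Let $Q$ be a law with a density on blocks of length $m$, and let $h_0,\dots,h_{\ell_v}$ be blocks that vanish outside node $u$. Suppose that, with $Q$-probability at least $1/2$, the blocks $x+h_i$ all have restart points and these are distinct. Let $Q_{i,k}$ be the law of clique $k$'s part of $x+h_i$, let $P_k$ be the pre-change law of clique $k$'s part of a block, and put
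\[
p=\min_{i,k}\ \inf\Big\{P_k(A):Q_{i,k}(A)\ge\frac1{2mK}\Big\}.
\]
Then for every $b>0$,
\begin{equation}\label{eq:lower}
R^*\ge\frac{1-\rho}{m}\min\big\{p,\ \Pp_\infty(T_b>m)\big\}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Fix a past ending in a renewal, outside a null set. All blocks without transmissions produce the same public record. If the FC raises the alarm on this record within $m$ slots, then every block without an alarm contains a transmission. A transmission then has probability at least $\Pp_\infty(T_b>m)$.

Suppose instead that the FC does not stop on this record. Let $A_k$ be the event that clique $k$, given this record, would transmit during the block. It depends only on clique $k$'s part of the block. The set $\mathcal Z$ of silent blocks is the complement of $\bigcup_kA_k$. By (\ref{eq:renewal}), it suffices to show that $P_k(A_k)\ge p$ for some $k$.

\emph{Step 1: the memory determines $W$.} Let $\Psi(x)$ list the memories of all cliques after the block, computed with the silent record. On $\mathcal Z$, the protocol's mean remaining time to the alarm is a measurable function of $\Psi(x)$. For almost every $x\in\mathcal Z$ it equals the mean run length of CUSUM started from $W(x)$.

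This run length is strictly decreasing on $[0,b)$. Indeed, on common data a higher start never stops later. It stops strictly earlier if sufficiently many increments in a row lie in $(\varepsilon/2,\varepsilon)$, where $\varepsilon$ is smaller than the difference of the starts. For small $\varepsilon$ this has positive probability. Hence $W=F\circ\Psi$ almost everywhere on $\mathcal Z$, for a measurable $F$.

\emph{Step 2: a rank condition.} We claim that $\nabla W(x)$ lies in the row space of the Jacobian $D\Psi(x)$ for almost every $x\in\mathcal Z$ that has a restart point. By Assumption \ref{as:memory}, outside a null set $\Psi$ is analytic and has locally constant rank, say $r$. Consider such a point that has a restart point, so that $W$ is analytic near it, and suppose $\nabla W$ is not in the row space there. The constant rank theorem gives local coordinates in which $\Psi$ is a function of the first $r$ coordinates and $W$ is coordinate $r+1$. In this neighborhood the set $\{W=F\circ\Psi\}$ is a graph, so it is null by Fubini's theorem. Countably many such neighborhoods cover these points, which proves the claim.

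\emph{Step 3: counting dimensions.} Keep only the $m$ columns of $D\Psi$ that belong to node $v$. The integer memories are locally constant, and cliques that do not contain $v$ do not depend on it. The resulting matrix $\Gamma(x)$ therefore has at most $\ell_v$ nonzero rows. If $x$ has restart point $j$, the corresponding part of $\nabla W$ is
\begin{equation}\label{eq:grad}
\big(\mathbf 1\{t>j\}\,\partial_vL(x_t)\big)_{t=1}^m .
\end{equation}
The analytic function $\partial_vL$ is nonzero almost everywhere, so the vectors (\ref{eq:grad}) for distinct $j$ are linearly independent for almost every $x$. No clique contains both $u$ and $v$. Thus neither $\Gamma(x)$ nor $\partial_vL(x_t)$ changes when $h_i$ is added to $x$.

Translations preserve null sets. Hence, for almost every $x$, the blocks $x+h_i$ cannot all lie in $\mathcal Z$ and have distinct restart points, since $\Gamma(x)$ would then have rank at least $\ell_v+1$. It follows that $\sum_{i,k}Q_{i,k}(A_k)\ge1/2$. The hypothesis forces $\ell_v+1\le m$, so some term is at least $1/(2mK)$. For that $k$ we have $P_k(A_k)\ge p$.
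\end{IEEEproof}

We will twice take $Q$ uniform on a product of $m$ cubes of side $\delta\le1$. If all clique marginals of $f_0$ are at least $\eta$ on all the shifted cubes, a comparison of densities gives
\begin{equation}\label{eq:cube}
p\ge(\eta\delta^M)^m/(2mK).
\end{equation}

If $L$ is a function of one clique, that clique can run CUSUM in one real register and transmit only at the alarm. In every other model, the memory must grow in proportion to $\log(1/R)$.

\begin{theorem}\label{th:general}
Let Assumptions \ref{as:model}--\ref{as:memory} hold with all $d_k=d$, and suppose $L$ is not a function of a single clique. There are constants $c,C,\beta$, depending only on the model, such that
\[
R^*\ge e^{-C(d+1)}\quad\text{for all }b>0,
\]
and $R^*\le Ce^{-cd}$ for all $b>\beta d$.
\end{theorem}
\begin{IEEEproof}
For the upper bound take
\[
g_k=\log\frac{f_1(x_{\cC_k})/f_1(x_{\cS_k})}{f_0(x_{\cC_k})/f_0(x_{\cS_k})}.
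\]
These sum to $L$ by (\ref{eq:factor}), and $\E_\infty e^{g_k}=1$. By Jensen's inequality, $\E_\infty e^{g_k/2}<1$ unless $g_k\equiv0$. So they form a split with $s_k=1/2$. Apply Theorem \ref{th:upper} with $w=d$ in case (a). In case (b), store raw observations and take $w=\lfloor d/B\rfloor$, where $B$ bits describe one observation vector.

For the lower bound, the nodes on which $L$ depends do not lie in one clique, so two of them, $u$ and $v$, are non-adjacent. Choose points $x^0,x^1$ that differ only at $v$, points $y^0,y^1$ that differ only at $u$, and points $z^\pm$, such that
\begin{gather*}
\delta_v=L(x^1)-L(x^0)>0,\quad \delta_u=L(y^1)-L(y^0)>0,\\
L(z^-)<0<L(z^+).
\end{gather*}
Let $\Lambda$ bound $|L|$ at these six points, and fix an integer $r$ with $r\delta_u\ge5\Lambda$.

For bits $s,t$, the \emph{frame} $(s,t)$ consists of $x^s$, then $r$ copies of $y^t$, then a fixed padding made of copies of $z^+$ or $z^-$. Choose the padding so that the sum of $L$ over frame $(0,0)$ lies in $[-4\Lambda,-3\Lambda]$. Since $\delta_v\le2\Lambda$, a frame has sum at most $-\Lambda$ if $t=0$ and at least $\Lambda$ if $t=1$. Let $\kappa$ be the frame length. A \emph{segment} consists of $q$ equal frames, where
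\[
q\ge8\kappa+2,\qquad q\delta_v>(\kappa+1)\Lambda .
\]
Use blocks of $\ell_v+1$ segments, so that $m=q\kappa(\ell_v+1)\le C(d+1)$. For $0\le i\le\ell_v$, \emph{pattern} $i$ has $t=0$ in the first $i$ segments and $t=1$ in the rest.

In case (a), set $s=0$ throughout. Replace each point by a cube of a fixed side $\delta\le1$ on which $L$ moves by less than $\Lambda/(2\kappa)$. Let $Q$ be uniform on the cubes of pattern $0$, and let $h_i$ shift pattern $0$ to pattern $i$. The frame sums keep their signs and have magnitude at least $\Lambda/2$, while part of a frame contributes at most $2\kappa\Lambda$ in magnitude. The partial sums of $x+h_i$ therefore attain their minimum at distance less than $\kappa(4\kappa+1)$ from $iq\kappa$, and the minimizer is almost surely unique. By the choice of $q$, these minimizers are distinct and less than $m$. Now apply (\ref{eq:lower}), (\ref{eq:cube}) and $\Pp_\infty(T_b>m)\ge\Pp_\infty(L_1<0)^m$.

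In case (b), let $\eta=\min f_0$. By (\ref{eq:renewal}), it suffices to show that after each renewal some block causes a transmission, since that block has probability at least $\eta^m$. Suppose all blocks are silent. The FC does not stop on the block $(z^-,\dots,z^-)$, so it stops on none of them.

Choose one bit $s$ for each segment. The cliques containing $v$ do not see the pattern and hold only $\ell_v$ bits. So two of the $2^{\ell_v+1}$ choices leave them with the same memory. Let $i+1$ be the last segment in which these choices differ, and use pattern $i$ with both. The other cliques do not see $v$, so the two blocks leave the whole network in the same state.

For each block, $W$ exceeds the sum of $L$ over the segments after the $i$-th by an amount in $[0,\kappa\Lambda]$. The two values of $W$ thus differ by at least $q\delta_v-\kappa\Lambda>\Lambda$. If both blocks are followed by copies of $z^+$, CUSUM stops at different times while the protocol behaves identically. This contradicts losslessness.
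\end{IEEEproof}

\subsection{Exact Exponents for Two Cases of Interest}
We now treat the two Gaussian problems of \cite{chen}. In both, $\Sigma$ is positive definite and Markov with respect to $\mathcal G$.

\begin{example}\label{ex:mean}
Let $f_0=\mathcal N(0,\Sigma)$ and $f_1=\mathcal N(\mu,\Sigma)$, where $\mu=\zeta\mu_0$ and $\zeta\ge1$. Then $L(x)=a^\top x-I$ with $a=\Sigma^{-1}\mu$ and $I=a^\top\Sigma a/2$. Define
\begin{equation}\label{eq:omega}
\Omega=\min\sum_{k=1}^K\big(a^{(k)\top}\Sigma a^{(k)}\big)^{1/2},\qquad\theta=\frac{I^2}{2\Omega^2},
\end{equation}
where the minimum is over all ways of writing $a=\sum_ka^{(k)}$ with $a^{(k)}$ supported on $\cC_k$. For $K=1$, $\theta$ is the Chernoff information $I/4$.
\end{example}

\begin{theorem}\label{th:mean}
Consider Example \ref{ex:mean} under Assumptions \ref{as:access} and \ref{as:memory}. Suppose $K\ge2$, no entry of $a$ is zero, and $b>\ell I/2$. With $C$ depending only on $\mathcal G$, $\Sigma$ and $\mu_0$,
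\begin{equation}\label{eq:meanlower}
R^*\ge\exp\Big\{-\Big(\sqrt{(\ell+1)\theta}+C\log(\ell+2)\Big)^2\Big\}.
\end{equation}
If all $d_k=d$, then also $R^*\le C(d+1)e^{-(d+1)\theta}$, and hence
\[
\log(1/R^*)=(1+o(1))(d+1)\theta\quad\text{as }(d+1)\zeta^2\to\infty .
\]
\end{theorem}
\begin{IEEEproof}
Take a minimizer in (\ref{eq:omega}), with terms $\sigma_k=(a^{(k)\top}\Sigma a^{(k)})^{1/2}$. Let $\cK=\{k:\sigma_k>0\}$ and
\begin{equation}\label{eq:meansplit}
g_k=a^{(k)\top}x-\frac{I\sigma_k}{\Omega},\qquad s_k=\frac{I}{\Omega\sigma_k}.
\end{equation}
Then $\E_\infty e^{s_kg_k}=e^{-\theta}$ on $\cK$ and $\theta\sum_{k\in\cK}1/s_k=I/2$. Theorem \ref{th:upper} with $w=d$ gives the upper bound.

For (\ref{eq:meanlower}), note that a node adjacent to all others lies in every clique, so its $\ell_v$ is the largest possible. Since $\mathcal G$ is not complete, we can choose $v$ with $\ell_v=\ell$ and a node $u\ne v$ not adjacent to it. Put $m=\ell+1$.

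As a function of $a$, $\Omega$ is a norm whose unit ball is the convex hull of $K$ ellipsoids. Its dual norm is $\max_k(\nu_{\cC_k}^\top\Sigma_{\cC_k}^{-1}\nu_{\cC_k})^{1/2}$, where $\Sigma_{\cC_k}$ is the covariance of clique $k$. So there is a vector $\nu$ with $a^\top\nu=I$ and dual norm $I/\Omega=\sqrt{2\theta}$. Let $Q=\mathcal N(\nu,\Sigma)^{\otimes m}$. Under $Q$ the $L(x_t)$ are independent $\mathcal N(0,2I)$ variables. Put $B=\sqrt{12I\log(m+1)}$. By a union bound,
\begin{equation}\label{eq:holder}
|S_i-S_j|<B\sqrt{|i-j|}\quad\text{for all }0\le i<j\le m,
\end{equation}
except with probability at most $m(m+1)/(m+1)^3\le1/4$.

For $0\le j\le m-1$, let $h_j$ have the entry
\[
\frac{B}{a_u}\Big(\sqrt{|t-j|}-\sqrt{|t-1-j|}\Big)
\]
at node $u$ in slot $t$. Adding $h_j$ increases $S_i-S_j$ by $B\sqrt{|i-j|}$. On the event (\ref{eq:holder}), $x+h_j$ therefore has restart point $j$ for every $j$, as Theorem \ref{th:rank} requires. Since $(\sqrt i-\sqrt{i-1})^2\le1/i$ and $I/a_u^2$ does not depend on $\zeta$,
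\[
\|h_j\|^2\le\frac{2B^2}{a_u^2}\sum_{i=1}^m\frac1i\le C\log^2(m+1).
\]
Thus $Q_{j,k}$ and $P_k$ are Gaussian laws with a common covariance, and the Mahalanobis distance between their means is at most $\sqrt{2m\theta}+C\log(m+1)$. Let $\Phi$ be the standard normal distribution function. The Neyman--Pearson lemma and $\Phi(-\sqrt{2\log(mK)})\le1/(2mK)$ give
\[
p\ge\Phi\big(-\sqrt{2m\theta}-C\log(m+1)\big).
\]

It remains to bound the other factors in (\ref{eq:lower}). We have $1-\rho=1-e^{-I/4}\ge c$. Also $\Pp_\infty(L_1<0)\ge1/2$, and Ville's inequality gives $\Pp_\infty(T_b\le\ell)\le\ell e^{-b}$. Therefore
\[
\Pp_\infty(T_b>m)\ge\max\big\{2^{-m},\tfrac12(1-\ell e^{-\ell I/2})\big\}\ge c .
\]
Finally, $\Phi(-z)\ge ce^{-(z+1)^2/2}$ for $z\ge0$. Enlarging $C$ yields (\ref{eq:meanlower}). The last statement follows because $\theta$ is proportional to $\zeta^2$.
\end{IEEEproof}

\begin{example}\label{ex:cov}
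Let $f_0=\mathcal N(0,\mathbf I)$ and $f_1=\mathcal N(0,\Sigma)$. With $\Delta=\frac12\log\det\Sigma$,
\[
L(x)=\tfrac12\|x\|^2-\tfrac12x^\top\Sigma^{-1}x-\Delta .
\]
By (\ref{eq:factor}), $x^\top\Sigma^{-1}x=\sum_kq_k$, where
\[
q_k=x_{\cC_k}^\top\Sigma_{\cC_k}^{-1}x_{\cC_k}-x_{\cS_k}^\top\Sigma_{\cS_k}^{-1}x_{\cS_k}\ge0 .
\]
It follows that $\lambda_{\min}(\Sigma)$ is within a factor $K$ of $\min_k\lambda_{\min}(\Sigma_{\cC_k})$, the distance measure used in \cite{chen}.
\end{example}

\begin{theorem}\label{th:cov}
Consider Example \ref{ex:cov} under Assumptions \ref{as:access} and \ref{as:memory}, on a fixed graph with $K\ge2$ and with all $d_k=d$. As $\lambda_{\min}(\Sigma)\to\infty$, uniformly in $d\ge0$ and $b>d\Delta$,
\[
\log(1/R^*)=(1+o(1))\,\frac{(d+1)\log\det\Sigma}{2\alpha}.
\]
\end{theorem}
\begin{IEEEproof}
Let $\cK$ be a cover by $\alpha$ cliques, and partition the nodes into sets $\mathcal P_k\subseteq\cC_k$, $k\in\cK$. Put
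\[
g_k=\tfrac12\|x_{\mathcal P_k}\|^2-\tfrac12q_k-\Delta/\alpha\quad(k\in\cK),
\]
and $g_k=-q_k/2$ otherwise. For $s=1-1/\Delta$ and $k\in\cK$ we have $\E_\infty e^{sg_k}\le\Delta^{M/2}e^{-s\Delta/\alpha}$. For large $\Delta$ this is a $(\theta,\Delta)$-split with $\theta=s\Delta/\alpha-\frac M2\log\Delta$. Theorem \ref{th:upper} gives the upper bound on $R^*$.

For the lower bound, let $v$ belong to exactly one clique, so that $\ell_v=d$. Let $\mathcal I$ be a set of $\alpha\ge2$ pairwise non-adjacent nodes, and choose $u\in\mathcal I$ outside the clique of $v$. Fix $\varepsilon\in(0,1)$. Let $y^\pm$ equal $\sqrt{2(1\pm\varepsilon)\Delta/\alpha}$ at $u$, equal $\sqrt{2\Delta/\alpha}$ on the rest of $\mathcal I$, and vanish elsewhere. On the unit cubes centered at $y^\pm$ we have $L=\pm\varepsilon\Delta/\alpha+o(\Delta)$.

Take $m=d+1$, and let $Q$ be uniform on $m$ copies of the cube at $y^-$. For $0\le j\le d$, let $h_j$ equal $y^+-y^-$ in the slots $t>j$ and zero in the others. Once $\lambda_{\min}(\Sigma)$ is large, $x+h_j$ has restart point $j$. Each clique contains at most one node of $\mathcal I$, so (\ref{eq:cube}) holds with $\delta=1$ and
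\[
\log(1/\eta)=(1+\varepsilon)\Delta/\alpha+O(\sqrt\Delta).
\]
Moreover, $L\le\|x\|^2/2-\Delta$ shows that $\rho\to0$ and that eventually $\Pp_\infty(T_b>m)\ge2^{-m}$. Apply (\ref{eq:lower}) and let $\varepsilon\to0$.
\end{IEEEproof}

\subsection{Extensions to Unequal Memories}\label{sec:coded}
The bound (\ref{eq:meanlower}) depends on the memories only through $\ell$, which can be large even if some cliques have no registers. To attain it, overlapping cliques must pool their storage without communicating. A linear code across time makes this possible.

\begin{theorem}\label{th:coded}
Under the hypotheses of Theorem \ref{th:mean}, with $\zeta$ fixed and arbitrary $d_1,\dots,d_K$,
\[
\log(1/R^*)=\theta\ell+O(\sqrt\ell\log\ell)\quad\text{as }\ell\to\infty .
\]
This is attained with $O(\log\ell)$ bits of integer memory per clique. Subject to $\sum_kd_k=D$, the largest possible $\ell$ is $\lfloor D/\alpha\rfloor$.
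\end{theorem}
\begin{IEEEproof}
The lower bound on $R^*$ is (\ref{eq:meanlower}). For the upper bound we may assume $d_k\le\ell$, since truncation does not change $\ell$. We modify the storage and the objections of Algorithm \ref{alg}, using the split (\ref{eq:meansplit}). Put
\[
q=\lceil\sqrt\ell\,\rceil,\quad r_k=\lfloor d_k/q\rfloor,\quad r=\min_v\sum_{k:\,v\in\cC_k}r_k,
\]
and $w=(q-1)r$. Since $\ell/q-K\le r\le\ell/q$, we have $\ell-C\sqrt\ell\le w\le\ell$.

\emph{Storage.} Divide the columns of an $r\times\sum_kr_k$ Vandermonde matrix with distinct nodes into matrices $G_k$ of size $r\times r_k$. Any $r$ columns are independent. So for each sensor $v$ there are $r_k\times r$ matrices $B_{k,v}$ with
\[
\sum_{k:\,v\in\cC_k}G_kB_{k,v}=a_v\mathbf I_r .
\]
Cut the quiet period into batches of $r$ slots. Let $\mathbf x_v\in\mathbb R^r$ list the observations of $v$ in a batch, with zeros for slots still to come. Clique $k$ stores $z_k=\sum_{v\in\cC_k}B_{k,v}\mathbf x_v$, which it can accumulate slot by slot. It keeps $z_k$ for the current batch and the previous $q-1$ batches, in $qr_k\le d_k$ registers. Since $\sum_kG_kz_k=\sum_va_v\mathbf x_v$, at most $K\ell$ transmissions give the FC the value of $L_t$ in the current slot and the previous $w$ slots of the period.

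\emph{Objections.} Let $\theta'=\theta-1/(w+1)$, which is positive for large $\ell$. Let $\xi_k$ be $s_kg_k+\theta'$ rounded up to a multiple of $1/(w+1)$. Clique $k\in\cK$ runs a CUSUM of the $\xi_k$ from the start of the quiet period and objects when it exceeds $(w+1)\theta'$. This counter takes $O(\ell^2)$ values. Silence rules out (\ref{eq:object}), and $b>wI/2$, so the protocol is lossless as before. Since $\xi_k\le s_kg_k+\theta$, we have $\E_\infty e^{\xi_k}\le1$. A given slot therefore starts an offending window with probability at most $Ke^{1-(w+1)\theta}$. The charging argument of Theorem \ref{th:upper} now gives $R\le C\ell e^{-w\theta}$, as required.

Finally, no clique contains two non-adjacent nodes, so $\alpha\ell\le D$. Giving $\lfloor D/\alpha\rfloor$ registers to each clique of a cover of size $\alpha$ attains $\ell=\lfloor D/\alpha\rfloor$.
\end{IEEEproof}

\section{Numerical Examples}\label{sec:num}
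The figures in this section are evaluations of the formulas above, not simulations.

\subsection{Chain and Tree Structures}
Take the chain structure of \cite{chen}, with $\cC_k=\{k,k+1,k+2\}$, and let $K=49$ and $M=51$. In Example \ref{ex:mean}, let $\Sigma=\mathbf I$ and $\mu=\zeta(1,\dots,1)^\top$. The Cauchy--Schwarz inequality gives $\Omega\ge\zeta M/\sqrt3$, with equality for a partition into triples. Hence $\theta=3\zeta^2/8$.

For $\zeta=10$ and no memory, (\ref{eq:upper}) gives $R<4\times10^{-13}$ for every $b>0$, whereas ordered-CUSUM has $R\ge1$. For $\zeta=1$ and large memory and threshold, each further factor of ten in $R^*$ costs on average $\log(10)/\theta\approx6.1$ registers per clique. Under the best allocation, only $\alpha=17$ of the $49$ cliques need them.

If every clique has a node of its own, as in the tree structure of \cite{chen}, then $\alpha=K$. Theorem \ref{th:cov} then gives $R^*=(\det\Sigma)^{-(1+o(1))(d+1)/(2K)}$.

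\subsection{The Gain from Coding}
Consider the chordal graph with central clique $\{1,2,3\}$, side cliques $\{1,2,4\}$, $\{2,3,5\}$, $\{1,3,6\}$, and outer cliques $\{4,7\}$, $\{5,8\}$, $\{6,9\}$. Give the central clique no registers, each side clique $t$, and each outer clique $2t$. Then $\ell=2t$. Storing the summands of each $L_n$ in separate registers requires two side cliques per slot, so it retains at most $3t/2$ slots. The code of Theorem \ref{th:coded} retains $2t-O(\sqrt t)$.

\section{Conclusion}\label{sec:conc}
For the DGMs and memory models considered here, lossless QCD can save far more than half of its transmissions, and the memory of the cliques limits how much. Unless one clique sees the whole likelihood ratio, a transmission rate $R$ requires memory of order $\log(1/R)$, although the centralized procedure keeps a single number. We found the exact exponent for Gaussian mean shifts that involve every sensor and for large Gaussian covariance changes.

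The matching upper bounds require a threshold larger than a constant multiple of the memory, and for general models we determined the exponent only up to constant factors. The lower bounds concern exact optimality and do not apply to protocols that accept extra delay.

\end{document}
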